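# The Number of Iterations of the Botkin–Turova-Botkina Algorithm for the Chebyshev Center

Claude

*Autonomous unpublished manuscript*

**Abstract.** Botkin and Turova-Botkina proved that their projection algorithm finds the Chebyshev center of $m$ points in $R^n$ in finitely many iterations. We show that for every fixed $n\ge2$ the worst-case number of iterations is $\Theta(m^{\lceil n/2\rceil})$, and that in the plane it is exactly $m$ for $m\ge3$. In growing dimension the algorithm can take exponentially many iterations even on a simplex. In contrast, if the coordinates are independent random variables in $[-1,1]$ with uniformly bounded densities and $m$ is polynomial in $n$, then the expected number of iterations from the worst initial point is $n^{O(\sqrt n)}$.

**Key Words.** Chebyshev center, Smallest enclosing ball, Worst-case complexity.

**AMS Classification.** Primary 90C20, Secondary 52B55, 68Q25.

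## Introduction

The Chebyshev center of a finite set is the center of the smallest ball containing it. Botkin and Turova-Botkina [3] compute it by moving the current point repeatedly towards its projection onto the convex hull of the farthest points. Their main theorem says that this process is finite. The proof gives the bound $2^m$ for $m$ points, whereas their tests took at most 29 iterations. Related simplex-like methods appear in [4,6,9]. We know of no earlier work that determines the worst case of the algorithm of [3].

Let $N(n,m)$ be the largest possible number of iterations for $m$ points in $R^n$, and let $p=\lceil n/2\rceil$. Our main result (Theorem 5) is

$$\Big(\Big\lfloor\frac{m-1}{p}\Big\rfloor-1\Big)^{p}\le N(n,m)\le2^{n+2}\binom mp\qquad(n\ge3,\ m\ge3p+1),$$

together with $N(2,m)=m$ for $m\ge3$. For fixed $n\ge2$ the recursive version of the algorithm has the same order $m^p$, with all recursive calls counted. The lower bound for $n\ge3$ persists for integer data of polynomial length and, with high probability, for a uniformly random initial point (Theorem 6). Theorem 7 gives a bound for random data. All these results concern the algorithms of [3]; other methods have better worst-case guarantees [7,14].

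The upper bound combines the standard lifting map [5] with McMullen's theorem [10]. The main work is the lower bound. Its closest geometric predecessors are the deformed products of Amenta and Ziegler [1] and Shewchuk's line through $\Theta(m^{\lceil n/2\rceil})$ Delaunay simplices [12]. We need such a line for the farthest-point triangulation, and we must force the algorithm to follow it without spending an extra dimension. Gärtner, Jaggi and Maria [8] used unequal scales of the coordinates for a similar purpose on regularization paths. An exponential lower bound for a steepest descent method in linear programming is given in [11].

## 1. Formulation of the Problem. Known Results

Let $Z\subset R^n$ consist of $m\ge2$ points. As in [3], "co" denotes the convex hull, and

$$d(x)=\max_{z\in Z}\|x-z\|,\qquad E(x)=\{z\in Z:\|x-z\|=d(x)\}.$$

The function $d$ has a unique minimizer, the Chebyshev center of $Z$. Its minimum value is the Chebyshev radius.

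**Algorithm 1** [3]. Start from any $x_0\in\operatorname{co}Z$. Iteration $k=0,1,\dots$ has three steps.

*Step 1.* Find $E(x_k)$ and the point $y_k\in\operatorname{co}E(x_k)$ nearest to $x_k$. If $y_k=x_k$, return $y_k$.

*Step 2.* Compute

$$\alpha_k=\min\Big\{\frac{\|z-x_k\|^2-d^2(x_k)}{2\langle y_k-x_k,z-y_k\rangle}:\ z\in Z\setminus E(x_k),\ \langle y_k-x_k,z-y_k\rangle<0\Big\},\tag{1}$$

where $\min\emptyset=+\infty$. If $\alpha_k\ge1$, return $y_k$.

*Step 3.* Put $x_{k+1}=x_k+\alpha_k(y_k-x_k)$.

**Algorithm 2** [3] differs only in the way it finds $y_k$. If $E(x_k)=Z$, it returns $x_k$. Otherwise it obtains $y_k$ by calling itself on $E(x_k)$, with any initial point in $\operatorname{co}E(x_k)$.

Let $N(Z,x_0)$ be the number of iterations of Algorithm 1, including the last one. Thus $N(n,m)$ is the maximum of $N(Z,x_0)$ over $Z$ and $x_0$. Let $N'(n,m)$ be the corresponding maximum for Algorithm 2, where the iterations of all recursive calls are counted and all initial points are arbitrary.

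We use two known results.

**Theorem 1** (see [3, Theorem 1]). *A point $x$ is the Chebyshev center of $Z$ if and only if $x\in\operatorname{co}E(x)$.*

**Theorem 2.** *The boundary of a polytope of dimension $D\ge1$ with $m$ vertices has a triangulation without new vertices which subdivides every proper face and has at most $2\binom m{\lfloor D/2\rfloor}$ simplices of dimension $D-1$.*

Theorem 2 is the upper bound theorem [10], applied to the simplicial polytope obtained by pulling the vertices.

## 2. The Idea of the Construction

We place $p$ small groups of points near the vertices of a regular simplex in $R^{p-1}$. Each group has $q+1$ points, numbered $0,\dots,q$. Another $p$ coordinates connect the groups in a chain, so the total dimension is $2p-1$.

Suppose that $x$ is very close to a convex combination $y$ of its farthest points. This combination assigns a mean number $\xi_j\in[0,q]$ to group $j$. The points are arranged so that $x$ and $y$ can be close only if

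$$\xi_j\approx T(\xi_{j-1}),\qquad j=2,\dots,p.$$

Here $T:[0,q]\to[0,q]$ equals $0$ at the even integers, equals $q$ at the odd integers, and is affine between consecutive integers. When $\xi_1$ crosses $[0,q]$ once, $\xi_2$ crosses it $q$ times, $\xi_3$ crosses it $q^2$ times, and so on. Hence $(\xi_1,\dots,\xi_p)$ visits all $q^p$ unit cubes of $[0,q]^p$. Each cube requires its own set of farthest points.

It remains to ensure that $x$ is already close to $y$ when $\xi_1$ begins its crossing. For this we make the groups very thin in the first coordinate. The distance $\|x_k-y_k\|$ then shrinks at least as fast as the first coordinate of $x_k$, up to a negligible error.

## 3. The Construction

Fix integers $p\ge2$, $q\ge2$, $n\ge2p-1$ and a number $0<\delta\le1/4$. Put

$$\varepsilon=\frac{\delta}{200pq^2},\qquad\eta=\varepsilon^p.$$

Since $\eta\le\varepsilon^2$, we have

$$10^4pq^4\eta\le\delta,\qquad4q^p\eta<1,\qquad2q^2\varepsilon\le\tfrac1{100}.\tag{2}$$

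These inequalities justify all numerical estimates for the construction.

Let $e_1,\dots,e_p$ be the first $p$ coordinate vectors of $R^n$. Choose unit vectors $v_1,\dots,v_p$ orthogonal to all of them, with

$$\sum_jv_j=0,\qquad\langle v_j,v_l\rangle=-\frac1{p-1}\quad(j\ne l).$$

Put

$$b_1=\eta^9,\qquad b_2=\dots=b_p=b=\eta^5,\qquad\kappa_j=\eta^{17}\varepsilon^{j-1}.$$

Thus $\eta^{18}\le\kappa_j\le\eta^{17}$ for $1\le j\le p$. Let $\tau_i=\eta$ for even $i$ and $\tau_i=q-\eta$ for odd $i$. For $1\le j\le p$ and $0\le i\le q$ define

$$c_{ji}=b_j\,i\,e_j-b\,\tau_i\,e_{j+1},\qquad\rho_{ji}=\sqrt{1-\kappa_j(q-i)^2-\|c_{ji}\|^2},\qquad\hat z_{ji}=\rho_{ji}v_j+c_{ji}.\tag{3}$$

For $j=p$ the term with $e_{j+1}$ is omitted.

We call a finite set $Z$ *admissible* if it consists of

- points $z_{ji}$ with $\|z_{ji}-\hat z_{ji}\|\le\eta^{20}$, one for each pair $(j,i)$, and
- any number of *additional* points of norm at most $1/4$.

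The points $z_{j0},\dots,z_{jq}$ form *group $j$*. With $\omega=2q\eta^5$, formulas (3) give

$$\|c_{ji}\|^2\le2q^2\eta^{10},\qquad0\le1-\rho_{ji}\le3q^2\eta^{10},\qquad\|z_{ji}-v_j\|\le\omega.\tag{4}$$

All the points $z_{ji}$ are distinct, since $b_j>2\eta^{20}$.

## 4. Auxiliary Propositions

The first two propositions hold for an arbitrary set $Z$. By Carathéodory's theorem we can write

$$y_k=\sum_{z\in S_k}\lambda^k_zz,\qquad S_k\subset E(x_k),\qquad|S_k|\le n+1,$$

with positive weights of sum one. We extend $\lambda^k$ by zero to $Z$. If iteration $K$ is the last one, we put $x_{K+1}=y_K$.

Proposition 1 is essentially contained in [3]. We include a short proof.

**Proposition 1.**

(a) *The point $y_k$ is the Chebyshev center of both $S_k$ and $E(x_k)$. These sets have the same Chebyshev radius $r_k$, and all points of $S_k$ lie at distance $r_k$ from $y_k$.*

(b) *$S_k\subset E(x)$ for every $x$ on the segment $[x_k,x_{k+1}]$.*

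(c) *If iteration $k$ is not the last one, then $r_{k+1}>r_k$ and $\|y_{k+1}-y_k\|^2\le r_{k+1}^2-r_k^2$.*

**Proof.** Since $y_k$ is a projection, $\langle y_k-x_k,z-y_k\rangle\ge0$ for $z\in E(x_k)$. The $\lambda^k$-mean of these numbers is zero, so they vanish on $S_k$. Consequently, for $z'\in S_k$, $z\in Z$ and $x=x_k+\alpha(y_k-x_k)$,

$$\|x-z'\|^2-\|x-z\|^2=d^2(x_k)-\|x_k-z\|^2+2\alpha\langle y_k-x_k,z-y_k\rangle.\tag{5}$$

For $z\in E(x_k)$ and $\alpha\ge0$ the right-hand side is nonnegative. Taking $\alpha=1$ and applying Theorem 1 gives (a).

Statement (b) is trivial if $y_k=x_k$. Otherwise (1) says that $\alpha_k$ is the supremum of the $\alpha\ge0$ for which (5) is nonnegative for all $z\in Z$. This gives (b).

Now let $\alpha_k<1$, and let $z$ attain the minimum in (1). Then (5) vanishes at $\alpha=\alpha_k$ and is negative at $\alpha=1$. Thus $E(x_{k+1})$ contains $S_k$ and a point outside the unique smallest ball containing $S_k$. Hence $r_{k+1}>r_k$. Finally,

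$$r_{k+1}^2\ge\sum_z\lambda^k_z\|z-y_{k+1}\|^2=r_k^2+\|y_k-y_{k+1}\|^2.\qquad\blacksquare$$

In particular, the sets $E(x_0),\dots,E(x_K)$ are distinct, and so are $S_0,\dots,S_K$.

By a *pair* $(x,\lambda)$ we mean a point $x\in\operatorname{co}Z$ together with convex weights $\lambda$ supported on $E(x)$. We write $y(\lambda)=\sum_z\lambda_zz$. By Proposition 1(b), a run of Algorithm 1 defines a continuous path $\Gamma$ of pairs, in which two kinds of pieces alternate:

- During a *move*, $x$ runs from $x_k$ to $x_{k+1}$ and $\lambda=\lambda^k$ $(0\le k\le K)$.
- During a *rest*, $x=x_{k+1}$ and $\lambda$ runs linearly from $\lambda^k$ to $\lambda^{k+1}$ $(0\le k<K)$.

**Proposition 2.** *Let $\ell$ be an affine function with $\ell(x_0)\ge\|x_0-y_0\|$ and $\ell(y_k)\ge0$ for all $k$. Then $\|x-y(\lambda)\|\le\ell(x)$ along $\Gamma$.*

**Proof.** Assume that $\|x_k-y_k\|\le\ell(x_k)$. For $x=(1-\alpha)x_k+\alpha y_k$ with $0\le\alpha\le1$,

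$$\|x-y_k\|=(1-\alpha)\|x_k-y_k\|\le(1-\alpha)\ell(x_k)\le\ell(x).$$

This covers the move. If $k<K$, then $y_k\in\operatorname{co}E(x_{k+1})$, and therefore

$$\|x_{k+1}-y_{k+1}\|\le\|x_{k+1}-y_k\|\le\ell(x_{k+1}).$$

Convexity of the norm covers the following rest, and induction on $k$ completes the proof. ∎

In Lemmas 1–4 the set $Z$ is admissible.

**Lemma 1.** *If $x\in\operatorname{co}Z$, then $E(x)$ contains no additional point, and $\langle x,z\rangle\le4\omega$ for all $z\in E(x)$.*

**Proof.** We have $\|x\|\le1+\omega$. Since $\sum v_j=0$, there is a $j$ with $\langle x,v_j\rangle\le0$. By (4),

$$d^2(x)\ge\|x-z_{j0}\|^2\ge\|x\|^2-2\omega(1+\omega)+(1-\omega)^2\ge\|x\|^2+1-5\omega.$$

The squared distance from $x$ to an additional point is at most $\|x\|^2+(1+\omega)/2+1/16$, which is smaller. For $z\in E(x)$ we obtain

$$2\langle x,z\rangle=\|x\|^2+\|z\|^2-d^2(x)\le(1+\omega)^2-1+5\omega\le8\omega.\qquad\blacksquare$$

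Call a pair $(x,\lambda)$ *balanced* if $\|x-y(\lambda)\|\le\eta^7$. Write $\lambda_{ji}$ for the weight of $z_{ji}$, and put

$$\mu_j=\sum_i\lambda_{ji},\qquad u_j=\langle x,e_j\rangle,\qquad w_j=q-\frac{b_ju_j}{\kappa_j}\qquad(1\le j\le p).$$

We also put $u_{p+1}=0$.

**Lemma 2.** *For a balanced pair, $|\mu_j-1/p|\le\eta^2$ for all $j$. In particular, every group meets $E(x)$. Moreover,*

$$\|x-z_{ji}\|^2=C_j-\kappa_j(i-w_j)^2+2b\tau_iu_{j+1}+\theta_{ji},\qquad|\theta_{ji}|\le\frac{\kappa_j}{100},\tag{6}$$

*where $C_j$ does not depend on $i$.*

**Proof.** Let $y=y(\lambda)$. By Lemma 1,

$$\|y\|^2\le\|x-y\|^2+2\langle x,y\rangle\le\eta^{14}+8\omega\le\eta^4/4.$$

Hence $\|\sum_l\mu_lv_l\|\le\|y\|+\omega\le\eta^2$. The scalar product of this sum with $v_j$ is $(p\mu_j-1)/(p-1)$. This proves the first assertion.

Put $h_j=\langle x,v_j\rangle$. By (3), with an error of at most $5\eta^{20}$, the number $\|x-z_{ji}\|^2$ equals

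$$\|x\|^2+1-\kappa_j(q-i)^2-2\rho_{ji}h_j-2\langle x,c_{ji}\rangle.\tag{7}$$

The projection of $x$ onto the span of $e_1,\dots,e_p$ has norm at most $\omega+\eta^7\le3q\eta^5$. So (4) gives $2|\langle x,c_{ji}\rangle|\le9q^2\eta^{10}$. Using $|h_j|\le1+\omega$ and (4) again, we see that $\|x-z_{ji}\|^2$ differs from $\|x\|^2+1-2h_j$ by at most $16q^2\eta^{10}$.

Every group contains a farthest point, so $|h_j-h_l|\le16q^2\eta^{10}$ for all $j,l$. Since $\sum h_j=0$, it follows that $|h_j|\le16q^2\eta^{10}$.

We may now replace $\rho_{ji}$ by $1$ in (7). The total error is at most

$$96q^4\eta^{20}+5\eta^{20}\le\eta^{19}\le\kappa_j/100.$$

Formula (6) follows from the identity

$$\kappa_j(q-i)^2+2b_j\,i\,u_j=\kappa_j(i-w_j)^2+\kappa_j(q^2-w_j^2).\qquad\blacksquare$$

For a balanced pair we can therefore define the mean numbers

$$\xi_j=\frac1{\mu_j}\sum_ii\,\lambda_{ji}\in[0,q].$$

**Lemma 3.** *A balanced pair has the following properties.*

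(a) *In each group, $E(x)$ contains either one point or two points with consecutive numbers.*

(b) *If $w_j\le1/3$, then $\xi_j=0$. If $w_j\ge q-1/3$, then $\xi_j=q$.*

(c) *$|\xi_j-T(\xi_{j-1})|\le2\eta$ for $j=2,\dots,p$.*

**Proof.** We prove (a) and (b) for $j=p,p-1,\dots,1$ in turn. For $j\ge2$ we also prove

$$0\le u_j\le q\kappa_j/b.\tag{8}$$

Consider group $j$. Either $j=p$ and $u_{j+1}=0$, or (8) is known for $j+1$. In both cases

$$|2b\tau_iu_{j+1}|\le2q^2\varepsilon\kappa_j\le\kappa_j/100.$$

If $z_{ji}\in E(x)$, then (6) gives $(i-w_j)^2\le(i'-w_j)^2+1/25$ for every $i'\in\{0,\dots,q\}$. Taking $i'=i\pm1$, we obtain

$$w_j<i+\tfrac23\ \text{ if }i<q,\qquad w_j>i-\tfrac23\ \text{ if }i>0.$$

Thus the numbers of two farthest points of the group differ by less than $4/3$. This proves (a) for group $j$, and the same two inequalities give (b).

Now let $j\ge2$, and put

$$\bar\tau=\frac1{\mu_{j-1}}\sum_i\lambda_{j-1,i}\tau_i\in[\eta,q-\eta].$$

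By (3), the number $\langle y(\lambda),e_j\rangle$ differs from $b(\mu_j\xi_j-\mu_{j-1}\bar\tau)$ by at most $\eta^{20}$. It differs from $u_j$ by at most $\eta^7$. Lemma 2 therefore gives

$$\Big|\frac{pu_j}{b}-(\xi_j-\bar\tau)\Big|\le\frac pb\big(\eta^7+\eta^{20}+2qb\eta^2\big)\le3pq\eta^2\le\frac\eta2.\tag{9}$$

If $u_j<0$, then $w_j>q$, so $\xi_j=q$ and $\xi_j-\bar\tau\ge\eta$. This contradicts (9). If $u_j>q\kappa_j/b$, then $w_j<0$, so $\xi_j=0$ and $\xi_j-\bar\tau\le-\eta$. This also contradicts (9). Hence (8) holds, and the induction is complete.

By (8), $0\le pu_j/b\le pq\eta^7\le\eta/2$. So (9) gives $|\xi_j-\bar\tau|\le\eta$. Further, $|\tau_i-T(i)|=\eta$, and $T$ is affine between consecutive integers. Applying (a) to group $j-1$, we get $|\bar\tau-T(\xi_{j-1})|\le\eta$. This proves (c). ∎

**Lemma 4.** *For every $(i_1,\dots,i_p)\in\{0,\dots,q-1\}^p$ there is a number $t_1\in(0,q)$ such that every balanced pair with $\xi_1=t_1$ satisfies*

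$$E(x)=\bigcup_{j=1}^p\{z_{j,i_j},\,z_{j,i_j+1}\}.\tag{10}$$

**Proof.** Put $t_p=i_p+1/2$. For $j=p-1,\dots,1$, let $t_j$ be the point of $[i_j,i_j+1]$ with $T(t_j)=t_{j+1}$. The function $T$ maps this interval onto $[0,q]$ with slope $\pm q$. By downward induction, $t_j$ lies at distance at least $q^{j-p}/2$ from both endpoints.

Let $\xi_1=t_1$. Lemma 3(c) gives $|\xi_j-t_j|\le2\eta+q|\xi_{j-1}-t_{j-1}|$. Hence, by (2),

$$|\xi_j-t_j|\le2\eta\,\frac{q^{j-1}-1}{q-1}<\frac{q^{j-p}}2.$$

Thus $i_j<\xi_j<i_j+1$ for all $j$. Lemmas 1 and 3(a) now give (10). ∎

The last lemma concerns an arbitrary set $Z$ and will be used for random data. Let $s\ge1$ be an integer and let $\gamma>0$. Call $Z$ *$(s,\gamma)$-separated* if the following holds for every nonempty $S\subset Z$ with $|S|\le n+1$: fewer than $s$ points of $Z\setminus S$ lie within distance $\gamma$ of the boundary of the smallest ball containing $S$. The proof measures progress over blocks of iterations, a device familiar from the smoothed analysis of local search (see [2]).

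**Lemma 5.** *Let $Z$ be $(s,\gamma)$-separated with Chebyshev radius $r$, and put $L=(2n+4)^{s-1}$. Then $N(Z,x_0)\le L+4L^2r^2/\gamma^2$ for every $x_0\in\operatorname{co}Z$.*

**Proof.** Suppose that iterations $k,\dots,k+L$ occur and that $r_{k+L}^2-r_k^2\le\gamma^2/(4L)$. By Proposition 1(c) and the Cauchy–Schwarz inequality, any two indices $i,j$ of this block satisfy

$$\|y_i-y_j\|\le\gamma/2,\qquad|r_i-r_j|\le\gamma/2.$$

Let $U=S_k\cup\dots\cup S_{k+L}$. For each $i$ in the block, every point of $U$ lies within $\gamma$ of the sphere with center $y_i$ and radius $r_i$. Hence $|U\setminus S_i|<s$.

The set $S_i$ is determined by $S_k\setminus S_i$ and $S_i\setminus S_k$. The first is a subset of $S_k$ with fewer than $s$ elements, which allows at most $(n+2)^{s-1}$ choices. The second is a subset of $U\setminus S_k$, which allows at most $2^{s-1}$ choices. So there are at most $L$ possibilities for $L+1$ distinct sets, a contradiction.

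Thus $r_k^2$ grows by more than $\gamma^2/(4L)$ over any $L$ consecutive steps. Since $r_k\le r$, we get $\lfloor(N(Z,x_0)-1)/L\rfloor\le4Lr^2/\gamma^2$, and the lemma follows. ∎

## 5. The Bounds on the Number of Iterations

**Theorem 3.** *Let $p=\lceil n/2\rceil$ and $m\ge2p$. Then*

$$N(n,m)\le2^{n+2}\binom mp,\qquad N(n,m)\le N'(n,m)\le2^{n+3}(n+1)!\binom mp.$$

**Proof.** Let $Q$ be the convex hull of the points $(z,\|z\|^2)$, $z\in Z$. All of them are vertices of $Q$, and we identify them with the points of $Z$. The dimension $D$ of $Q$ is at most $n+1$, so $\lfloor D/2\rfloor\le p$. The set $E(x)$ consists of the maximizers of $\|z\|^2-2\langle x,z\rangle$. It is therefore the vertex set of a nonempty face of $Q$, possibly $Q$ itself.

Take the triangulation of Theorem 2. It has at most $2\binom mp$ maximal simplices. Each nonempty proper face contains a simplex of its own dimension, and is the smallest face containing that simplex. So $Q$ has at most $2(2^D-1)\binom mp+1\le2^{n+2}\binom mp$ nonempty faces. Since the sets $E(x_k)$ are distinct, the first bound follows.

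By Proposition 1(a) and induction on the size of the input, every call of Algorithm 2 produces the same iterates as Algorithm 1 on that input. Hence $N\le N'$.

To an iteration at recursion depth $l\ge0$ assign the sequence

$$Z=E^0\supsetneq E^1\supsetneq\dots\supsetneq E^l\supseteq E^{l+1},$$

where $E^0,\dots,E^l$ are the inputs of the nested calls and $E^{l+1}$ is the current set of farthest points. Different iterations get different sequences. A face of a face is a face, so every term is the vertex set of a face of $Q$. The number of iterations is thus at most twice the number of chains of nonempty proper faces, the empty chain included.

Each such chain is one of the $2^D$ subchains of some maximal chain $F_0\subset\dots\subset F_{D-1}$. For a maximal chain we can successively choose simplices $\sigma_0\subset\dots\subset\sigma_{D-1}$ of the triangulation with $\sigma_i\subset F_i$ and $\dim\sigma_i=i$. These simplices determine the chain. So there are at most $2D!\binom mp$ maximal chains, which gives the last bound. ∎

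**Theorem 4.** *Let $Z$ be admissible for the parameters $p,q,\delta$ of Section 3. If $x_0\in\operatorname{co}Z$ and $\langle x_0,e_1\rangle\ge\delta$, then each of the $q^p$ sets (10) occurs as $E(x_k)$ in some iteration. In particular, $N(Z,x_0)\ge q^p$.*

**Proof.** By Lemma 1 and (3),

$$-\eta^{20}\le\langle y_k,e_1\rangle\le q\eta^9+\eta^{20}\le\eta^8/3\qquad\text{for all }k.\tag{11}$$

The diameter of $Z$ is less than $3$. Hence Proposition 2 applies to $\ell(x)=3(u_1+\eta^{20})/\delta$, where $u_1=\langle x,e_1\rangle$.

At the beginning of $\Gamma$ we have $u_1\ge\delta>q\eta^8$. At its end $x=y_K$, so $u_1\le\eta^8/3$ by (11). Let $\Gamma'$ be the part of $\Gamma$ that starts at the last moment when $u_1=q\eta^8$. Along $\Gamma'$,

$$\|x-y(\lambda)\|\le\ell(x)\le6q\eta^8/\delta\le\eta^7.$$

Thus all pairs of $\Gamma'$ are balanced, and $\xi_1$ is continuous along $\Gamma'$.

Since $w_1=q-u_1/\eta^8$, we have $w_1=0$ at the beginning of $\Gamma'$ and $w_1\ge q-1/3$ at its end. By Lemma 3(b), $\xi_1$ starts at $0$ and ends at $q$.

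Fix $(i_1,\dots,i_p)$, take $t_1$ from Lemma 4, and consider the first moment of $\Gamma'$ at which $\xi_1=t_1$. The number $\xi_1$ depends only on $\lambda$, so it is constant during moves. Since $t_1>0$, this moment belongs to a rest. Then $x$ is one of $x_1,\dots,x_K$, and Lemma 4 gives (10). ∎

**Theorem 5.** *If $n\ge3$, $p=\lceil n/2\rceil$ and $m\ge3p+1$, then*

$$\Big(\frac m{2p}\Big)^p\le\Big(\Big\lfloor\frac{m-1}p\Big\rfloor-1\Big)^p\le N(n,m)\le2^{n+2}\binom mp\le4\Big(\frac{11m}p\Big)^p.\tag{12}$$

*Moreover, $N(2,m)=m$ for $m\ge3$. Consequently, for every fixed $n\ge2$, both $N(n,m)$ and $N'(n,m)$ are $\Theta(m^{\lceil n/2\rceil})$ as $m\to\infty$.*

**Proof.** Let $n\ge3$ and $q=\lfloor(m-1)/p\rfloor-1$. Then $q\ge2$ and

$$p(q+1)<m\le p(q+2)\le2pq.$$

Take an admissible set of $m$ points that contains $e_1/4$, and start from this point. Theorems 3 and 4, together with $\binom mp\le(em/p)^p$, give (12).

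*The upper bound in the plane.* For $k\ge1$ we have $r_k>0$, so $|S_k|\ge2$. For $k\ge2$ the set $E(x_k)$ strictly contains $S_{k-1}$. It therefore consists of at least three points of a circle, and $\operatorname{co}E(x_k)$ is a polygon. Its vertices, being farthest points, are vertices of $\operatorname{co}Z$.

For $x\ne x'$ the nonconstant affine function

$$z\mapsto\|z-x\|^2-d^2(x)-\|z-x'\|^2+d^2(x')$$

is nonnegative on $E(x)$ and nonpositive on $E(x')$. So these polygons have disjoint interiors. Each has angle sum at least $\pi$, while the angle sum of $\operatorname{co}Z$ is at most $(m-2)\pi$. Hence at most $m-2$ iterations have $k\ge2$, and $N(2,m)\le m$.

*The lower bound in the plane.* Use coordinates $(X,Y)$ and let $H$ be large. For $i\in\{-1,1,2,\dots,m-2\}$ consider the line

$$\Lambda_i:\quad Y=H+(iX-i^2)/m.$$

Let $z_i$ be the reflection of the origin in $\Lambda_i$, and let $Z$ consist of the origin and these $m-1$ points. Then $\|x-z_i\|\le\|x\|$ exactly when $x$ lies on or above $\Lambda_i$.

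The lines are tangent to the parabola $Y=H+X^2/(4m)$. Their upper envelope therefore has $m-2$ corners. The abscissas of the corners are the sums of neighbouring indices, so they lie in $[0,2m-5]$. For $i\ge1$ the point $z_i/2\in\Lambda_i$ has negative abscissa.

Take $x_0=(2m,H+2m)$. As $H\to\infty$,

$$\frac{x_0}H\to(0,1),\qquad\frac{z_{\pm1}}H\to\frac{2}{1+m^{-2}}\,(\mp m^{-1},1).$$

So $x_0\in\operatorname{co}\{0,z_1,z_{-1}\}$ for large $H$. The point $x_0$ lies strictly above all the lines, hence $y_0=0$. The first step ends on the envelope, at an abscissa tending to $2m$. Thus $E(x_1)=\{0,z_{m-2}\}$ and $y_1=z_{m-2}/2$.

If $x_k$ lies on $\Lambda_i$ and $y_k=z_i/2$ with $i\ge1$, then the algorithm moves left along $\Lambda_i$. By (5) it stops at the next corner. At the corner of $\Lambda_{i+1}$ and $\Lambda_i$, $i\ge1$, the farthest points are $0,z_i,z_{i+1}$. The point $z_i/2$ lies on $\Lambda_i$ to the left of this corner, and so above $\Lambda_{i+1}$. Hence it is the Chebyshev center of these three points, and by Proposition 1(a) it is the next projection.

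It follows that $x_0$, $x_1$ and all $m-2$ corners are iterates. Thus $N(2,m)\ge m$. The last assertion of the theorem now follows from Theorem 3. ∎

**Theorem 6.** *Let $n\ge3$, $p=\lceil n/2\rceil$, $m\ge3p+1$ and $0<\beta<1$. There is a set $Z$ of $m$ points in $R^n$, with integer coordinates of $O(n\log(m/\beta))$ bits, such that*

$$N(Z,x_0)\ge\big(\lfloor(m-1)/p\rfloor-1\big)^p$$

*when $x_0$ is a certain vertex of $\operatorname{co}Z$, and also when $x_0$ is the arithmetic mean of $Z$. If $x_0$ is uniformly distributed in $\operatorname{co}Z$, the inequality holds with probability at least $1-\beta$.*

**Proof.** Take $q$ as in the preceding proof and $\delta=\beta/(4m)$. Let $M$ be the least power of two with $M\ge\sqrt n\,\eta^{-20}$. Round the coordinates of the points $\hat z_{ji}$ to the nearest multiples of $1/M$. Add the points $(1/4-l/M)e_1$ for $0\le l<m-p(q+1)$. The resulting set $Z$ is admissible, all its first coordinates are nonnegative, and $e_1/4$ is a vertex of $\operatorname{co}Z$.

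This vertex and the mean of $Z$ have first coordinate at least $\delta$. So does every point of

$$\delta e_1+(1-4\delta)\operatorname{co}Z\subset\operatorname{co}Z.$$

This subset has relative volume at least $(1-4\delta)^n\ge1-\beta$. Theorem 4 gives the required bounds.

Finally, multiplying $Z$ and $x_0$ by $M$ does not change the number of iterations. It makes the coordinates of $Z$ integers, and $\log M=O(n\log(m/\beta))$. ∎

The construction needs very precisely placed points. The next theorem, a smoothed bound in the sense of [13], limits what can happen when the data contain noise.

**Theorem 7.** *Let the $mn$ coordinates of the points of $Z$ be independent random variables with densities bounded by $\varphi$, and let $r$ be the Chebyshev radius of $Z$. Then*

$$\mathbb E\max_{x_0\in\operatorname{co}Z}N(Z,x_0)\le\big(2+64n^3m^2\varphi^2\,\mathbb E r^2\big)\exp\Big(6\sqrt{(n+1)\ln(2n+4)\ln m}\Big).$$

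**Proof.** Fix a sphere with center $c$, and consider the shell of points within distance $\gamma$ of it. Split the shell into $n$ parts according to the coordinate of $z-c$ that has the largest absolute value. In part $i$, the derivative of $\|z-c\|$ along axis $i$ has absolute value at least $1/\sqrt n$. A line parallel to that axis therefore meets part $i$ in at most two intervals, each of length at most $2\gamma\sqrt n$. Conditioning on the other coordinates and summing over $i$, we see that each random point lies in the shell with probability at most $4n^{3/2}\varphi\gamma$.

For an integer $s\ge1$ choose $\gamma$ so that

$$(4mn^{3/2}\varphi\gamma)^s=m^{-2(n+1)}.$$

There are at most $m^{n+1}$ nonempty index sets of size at most $n+1$. For each of them, condition on its points. The other points remain independent, and $s$ of them lie in the corresponding shell with probability at most $m^{-2(n+1)}$. So $Z$ fails to be $(s,\gamma)$-separated with probability at most $m^{-(n+1)}$.

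Since the sets $S_k$ are distinct, we always have $N(Z,x_0)\le m^{n+1}$. Lemma 5 now bounds the expectation by

$$1+L+64n^3m^2\varphi^2\,\mathbb E r^2\cdot L^2m^{4(n+1)/s},\qquad L=(2n+4)^{s-1}.$$

Put $A=\ln(2n+4)$, $B=(n+1)\ln m$ and $s=\lceil\sqrt{2B/A}\,\rceil$. Then

$$L\le L^2m^{4(n+1)/s}=e^{2A(s-1)+4B/s}\le e^{4\sqrt{2AB}}\le e^{6\sqrt{AB}}.\qquad\blacksquare$$

## 6. Examples

The following examples are consequences of the theorems; they are not computer experiments.

**Example 1.** The largest test in [3] has $n=10$ and $m=5000$, and took at most 29 iterations. By Theorem 6 there is a set of the same size and dimension on which the algorithm, started at the mean of the points, takes at least $998^5>9\cdot10^{14}$ iterations.

**Example 2.** Let $n\ge10$, $p=\lfloor n/5\rfloor$, $q=4$ and $\delta=1/8$. Take the $5p$ points (3) and $n+1-5p$ additional points near $e_1/5$. A small perturbation makes these $n+1$ points affinely independent and keeps the set admissible. By Theorem 4, the algorithm takes at least $4^{\lfloor n/5\rfloor}$ iterations on this simplex when started at an additional point. Hence $\max_nN(n,m)=2^{\Theta(m)}$, and the bound $2^m$ from [3] cannot be replaced by a subexponential function of $m$ alone.

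**Example 3.** Let the coordinates be independent, lie in $[-1,1]$, and have densities bounded by a constant. This includes the uniform distribution tested in [3]. Then $r^2\le n$. If $m$ is bounded by a fixed power of $n$, Theorem 7 gives $n^{O(\sqrt n)}$ expected iterations, even when the initial point is chosen after the data are known. For comparison, (12) gives $N(n,n^2)=n^{(1/2+o(1))n}$.
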